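# Limits of multicriteria approximation through weak unions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burch, Krumke, Marathe, Phillips and Sundberg showed that decomposing a fractional solution meets $k$ budgets within a constant factor, at $O(\log k)$ times the optimal cost, provided that solutions have a *union*. Their union must be as good as its best part in every criterion, and they left open what weaker unions can achieve. We answer this question for unions of a fixed number of solutions in which cost is subadditive and each criterion is bounded by a symmetric, monotone, homogeneous function $M\ge\min$ of its values on the parts. For algorithms that build their output from the decomposition by unions, we obtain the following results.

1. Constant violation at logarithmic cost is possible if and only if $M$ is everywhere at most the **geometric mean**. One point where $M$ is larger forces cost $(\log k)^{1+\delta}$ for some $\delta>0$.

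2. Constant violation at polylogarithmic cost is possible if and only if $M(K,1,\dots,1)\le K^a$ for some $a<1$ and all $K\ge1$. We find the exact exponent of $\log k$ under a regularity condition that all semialgebraic $M$ satisfy.

The lower bounds come from one family of constructed integer programs and are unconditional. If $\mathcal P\ne\mathcal{NP}$, they extend to all polynomial-time algorithms when the decomposition may lose a factor of 2 in the budgets.

## 1 Introduction

A standard way to round a linear program is to write its solution as a distribution over integral solutions and then sample. Burch et al. [BKM+98] developed this idea, under the name *solution decomposition*, for problems with an objective and several budgets:

$$\text{(GP)}\qquad \text{minimize } g(S)\quad\text{where}\quad \begin{cases} f_i(S)\le B_i & \forall\, 1\le i\le k\\ S\in\mathcal S.\end{cases}$$

Suppose the distribution preserves $g$ and every $f_i$ in expectation. A single sample may still exceed some budget by a factor linear in $k$. Their Theorem 6, which we call the *union theorem*, avoids this loss when solutions can be merged so that

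$$g(\cup_j S^j)\le\sum_j g(S^j)\qquad\text{and}\qquad f_i(\cup_j S^j)\le\min_j f_i(S^j).$$

It gives a solution that meets all budgets within a constant factor and costs $O(\log k)$ times the optimum. Burch et al. pose the problem of obtaining similar bounds from weaker notions of union.

They do not specify a class of weaker unions. We keep their condition on $g$ and replace the minimum by a larger function. The answer turns out not to depend on how close that function is to the minimum. The geometric mean can exceed the minimum by any factor, yet it preserves the union theorem. Other functions never exceed the minimum by more than one percent, yet with constant violation they allow no polylogarithmic cost bound.

### 1.1 Method overview

A *rule* of arity $r\ge2$ is a function $M:[0,\infty)^r\to[0,\infty)$ that is nondecreasing in each argument and satisfies $M(tx)=tM(x)$ for $t>0$ and $M(x)\ge\min_j x_j$. Homogeneity says that the rule does not depend on the units of a criterion. The rule is *symmetric* if it does not depend on the order of its arguments. An *$M$-union* maps any $S^1,\dots,S^r\in\mathcal S$ to a solution $S\in\mathcal S$ with

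$$g(S)\le\sum_j g(S^j),\qquad f_i(S)\le M\big(f_i(S^1),\dots,f_i(S^r)\big)\quad\forall i. \tag{1}$$

The union of [BKM+98] is equivalent, by iteration, to an $M$-union with $M(x_1,x_2)=\min(x_1,x_2)$.

We scale the budgets and the fractional optimum to 1. For a family $\mathcal M$ of rules, an *instance* consists of a set $\mathcal S$, nonnegative functions $g,f_1,\dots,f_k$, an $M$-union for each $M\in\mathcal M$, and a *decomposition* $\mathcal D$. This is a finitely supported distribution on $\mathcal S$ with $\mathrm E[g]\le1$ and $\mathrm E[f_i]\le1$ for all $i$.

A solution is *reachable* if it can be built from the support of $\mathcal D$ by unions. It has *violation* $\beta$ if every $f_i$ is at most $\beta$. Define

$$C_{\mathcal M}(k,\beta)=\sup_{\text{instances}}\ \inf\{g(S): S\text{ is reachable and has violation }\beta\},$$

and write $C_M$ when there is one rule. A lower bound on $C_M$ applies to every algorithm that outputs a reachable solution, even one that sees all of $\mathcal D$ and has unlimited time.

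The *exponent* $\theta(M)$ is the infimum of the $\theta$ such that $C_M(k,\beta)=O(\log^\theta k)$ for some constant $\beta$. We define $\theta'(M)$ in the same way but allow $\beta=(\log k)^{O(1)}$.

It is convenient to take logarithms. Put $m(y)=\ln M(e^{y_1},\dots,e^{y_r})$ and $z^+=\max(z,0)$. A *formula* $\varphi$ is a rooted ordered tree whose internal nodes carry rules of the appropriate arity, and $|\varphi|$ is its number of leaves. Composing the functions $m$ gives a function $F_\varphi$ of the leaf values.

Both $m$ and $F_\varphi$ are nondecreasing and are at least their smallest argument. Adding $c$ to every argument adds $c$ to their value. In particular they are continuous. The *resistance* of $\varphi$ is

$$R_\varphi(z)=\min\Big\{\sum_\ell y_\ell : y\ge0,\ F_\varphi(y)\ge z\Big\}\ \le\ |\varphi|\,z^+ .$$

It measures how much the leaves must be raised in order to raise the output to $z$.

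The argument has three steps. We first construct an instance with $k$ budgets that defeats every formula of resistance at most $\frac13\ln k$. We then bound the resistance of all formulas of a given size. Finally, we show that a balanced formula applied to independent samples attains the resulting exponent for regular rules.

The bounds use two quantities:

$$\rho(M)=\inf_{x>0,\ s>0}\ \sum_{j=1}^r\Big(\frac{x_j}{M(x)}\Big)^s,\qquad \Lambda(w)=\frac1w\min\Big\{\sum_j y_j: y\ge0,\ m(y)\ge w\Big\}\quad(w>0).$$

Both are at most $r$. Let $\Lambda_-$ and $\Lambda_+$ be the lower and upper limits of $\Lambda(w)$ as $w\to\infty$. We call $M$ *regular* if they have a common value $\Lambda$. Semialgebraic rules are regular, because $K\mapsto K^{\Lambda(\ln K)}$ is then semialgebraic and hence asymptotic to a multiple of a power of $K$. For every regular symmetric rule we prove

$$\theta(M)=\frac{\ln r}{\ln\min\{\rho(M),\Lambda\}},$$

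where the right side is read as $\infty$ if the minimum is at most 1.

### 1.2 Applications

Weak unions arise when solutions are combined by averaging or voting. For example, let solutions be the vectors of a convex set, with $g$ the size of the support. The midpoint of two solutions is then a geometric-mean union for log-convex criteria and an arithmetic-mean union for convex criteria.

Section 3 evaluates the following rules for a sufficiently large constant violation. Here $\frac12<a<1$, the constant $\lambda>1$ is arbitrary, and $H$ is the binary entropy function.

| Rule | Result |
|---|---|
| Power mean of order $p\le0$, including the geometric mean | cost $\Theta(\log k)$ |
| Median of three | $\theta=\log_2 3$ |
| $\min^{1-a}\max^a$ of two values | $\theta=1/\log_2(1/a)$ |
| The same, capped at $\lambda\cdot\min$ | $\theta=1/H(a)$ |
| Maximum of two values, capped at $\lambda\cdot\min$ | $\theta=\infty$ |
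| Power mean of order $p>0$ | cost $\Omega(k^{p/3})$ |

### 1.3 Comparison to related work

The closest earlier result is the union theorem itself, whose deterministic case follows an argument of Naor and Schieber [NS97]. We know of no later work on the question it left open. The limits of weighted sums in multicriteria approximation are studied in [BRTV19]. Logarithmic guarantees for particular multicriteria network design problems appear in [TV26]. Our examples limit what follows from a decomposition and a union alone. They do not exclude better algorithms for a problem with more structure.

*Probability amplification* by formulas goes back to Moore and Shannon [MS56] and Valiant [Val84]. Boppana [Bop85] proved lower bounds for it by induction on the formula, and our resistance bounds follow that plan. The exponent $\log_2 3$ for recursive majority is familiar, for example from Schapire's boosting algorithm [Sch90]. In those settings an input is either good or bad. Here it is a real number constrained only in expectation, so the size of a failure matters as well as its probability. This is the source of the geometric-mean threshold.

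Iterated functions of independent random variables are also studied in probability theory [Weh97, AB05]. We need tail bounds that hold uniformly over distributions of mean at most 1. We also need lower bounds for unbalanced formulas whose inputs are chosen by the algorithm. For the latter we use a weighted version of the random construction of independent set families [KS73].

Section 2 gives the lower bounds and the resulting classification. Section 3 works out particular rules. The appendices contain the hard instance, its realization as an integer program, and the analysis of the matching algorithm.

## 2 Lower bounds via resistance

We begin with the example. Its decomposition does not depend on the rules, and it requires no symmetry.

**Theorem 1** *There is an absolute constant $k_0$ with the following property. Let $\mathcal M$ be a family of rules, let $k\ge k_0$ and $\beta\ge1$, and let $N\ge1$ be an integer. If every formula with at most $N$ leaves satisfies $R_\varphi(\ln 8\beta)\le\frac13\ln k$, then $C_{\mathcal M}(k,\beta)\ge N+1$.*

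The next theorem shows that the loss persists when cost is compared with the integer optimum.

**Theorem 2** *Fix one rule $M$ and numbers $k,\beta,N$ satisfying the hypothesis of Theorem 1.*

*(a) The instance is a 0-1 program with an exact decomposition, fractional optimum 1 and integer optimum 2. Whichever optimal fractional solution is decomposed, every reachable solution of violation $\beta$ costs $N+1$.*

*(b) There is a class of feasible 0-1 programs with $k$ budgets, a polynomial-time $M$-union, and a deterministic polynomial-time decomposition algorithm that loses nothing in $g$ and a factor of at most 2 in each $f_i$, on which it is $\mathcal{NP}$-hard to find a solution of violation $\beta$ and cost at most $N/2$ times the optimum.*

The proofs are in Appendices A and B. Every lower bound below is derived from Theorem 1, so for a single rule Theorem 2 applies to it as well. A factor of 2 in the decomposition affects our algorithms only by doubling $\beta$.

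We next give two ways to raise the output of a formula cheaply.

**Theorem 3** *Let $M$ be a symmetric rule of arity $r$, let $0\le\kappa\le1$, and let $\varphi$ be any formula over $M$.*

*(a) If $\sum_j (x_j/M(x))^s\le r^\kappa$ for some $x>0$ and $s>0$, then $R_\varphi(z)\le s^{-1}e^{sz}|\varphi|^\kappa$ for all real $z$.*

*(b) If $\Lambda(w)\le r^\kappa$ for all $w\ge w_0>0$, then $R_\varphi(z-w_0)\le z|\varphi|^\kappa$ for all $z\ge0$.*

**Proof.** We use induction on $\varphi$. When $\varphi$ is not a leaf, let the subformulas at its root be $\varphi_1,\dots,\varphi_r$, with sizes $N_j$ summing to $N$. For any $c_1,\dots,c_r\ge0$, some permutation $\pi$ satisfies

$$\sum_j c_{\pi(j)}N_j^\kappa\ \le\ \Big(\sum_j c_j\Big)\cdot\frac1r\sum_j N_j^\kappa\ \le\ \Big(\sum_j c_j\Big)\Big(\frac Nr\Big)^\kappa. \tag{2}$$

The first inequality follows by averaging over $\pi$, and the second by concavity.

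(a) A leaf has resistance $z^+\le e^{sz}/s$. For the inductive step put $\xi_j=\ln(x_j/M(x))$, so that $m(\xi)=0$. If each $\varphi_j$ has value at least $z+\xi_{\pi(j)}$, then by symmetry the root has value at least $z$. Choose $\pi$ by (2) with $c_j=e^{s\xi_j}$. Then

$$R_\varphi(z)\le\sum_j R_{\varphi_j}(z+\xi_{\pi(j)})\le\frac{e^{sz}}s\sum_j e^{s\xi_{\pi(j)}}N_j^\kappa\le\frac{e^{sz}}sN^\kappa.$$

(b) The claim is immediate for a leaf. It also holds when $z\le w_0$, since the resistance is then 0. Otherwise choose $y\ge0$ with $m(y)\ge z$ and $\sum_j y_j\le r^\kappa z$. If each $\varphi_j$ has value at least $y_{\pi(j)}-w_0$, then the root has value at least $z-w_0$. Using (2) with $c_j=y_j$,

$$R_\varphi(z-w_0)\le\sum_j R_{\varphi_j}(y_{\pi(j)}-w_0)\le\sum_j y_{\pi(j)}N_j^\kappa\le zN^\kappa.\qquad\blacksquare$$

By Theorem 1, for $\kappa>0$ and $k\ge k_0$ the two parts give, respectively,

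$$C_M(k,\beta)\ge\Big(\frac{s\ln k}{3(8\beta)^s}\Big)^{1/\kappa} \tag{3}$$

and

$$C_M(k,\beta)\ge\Big(\frac{\ln k}{3(w_0+\ln 8\beta)}\Big)^{1/\kappa}, \tag{4}$$

whenever the right side is at least 1. In each case we take $N$ to be its integer part. Bound (4) is always available with $\kappa=1$ and $w_0=1$.

### 2.1 Logarithmic cost

The geometric mean is the weakest symmetric rule of a given arity for which the union theorem holds.

**Theorem 4** *Let $M$ be a symmetric rule of arity $r$.*

*(a) If $M(x)\le(x_1\cdots x_r)^{1/r}$ for all $x$, then $C_M(k,\beta)=\Theta(\log k)$ for every fixed $\beta>1$.*

*(b) Otherwise there is a $\delta>0$ such that, for all large $k$, we have $C_M(k,\beta)\ge(\ln k)^{1+\delta}$ whenever $1\le\beta\le(\ln k)^\delta$.*

**Proof.** (a) The lower bound is (4) with $\kappa=1$. For the upper bound, let $d\ge0$ be least such that $n=r^d\ge\ln(4k)/\ln\beta$. Draw $n$ independent solutions from $\mathcal D$ and merge them along a complete $r$-ary tree. The result $S$ satisfies $f_i(S)^n\le\prod_\ell f_i(S^\ell)$, and this product has expectation at most 1. Hence

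$$\Pr[f_i(S)>\beta]\le\beta^{-n}\le\frac1{4k}.$$

Also $\Pr[g(S)>2n]\le\frac12$. So with probability at least $\frac14$, the solution has violation $\beta$ and cost at most $2n$.

(b) Choose $x$ with $M(x)>(x_1\cdots x_r)^{1/r}$. Increasing its coordinates slightly preserves this inequality, so assume $x>0$. The function $s\mapsto\sum_j(x_j/M(x))^s$ equals $r$ at $s=0$, and its derivative there is $\sum_j\ln(x_j/M(x))<0$. It is therefore at most $r^\kappa$ for some $s>0$ and $0<\kappa<1$. Choose $\delta>0$ with $(1-s\delta)/\kappa>1+\delta$ and apply (3). ■

**A geometric view:** In logarithmic coordinates the geometric mean is the ordinary average. If $m$ is at most the average, then a large value at the root of a balanced formula requires a large average over its leaves, and resistance is linear in size. If $m$ exceeds the average at one point, a translate of that point can be used at every node. The value required along a random path from the root then performs a random walk with negative drift. Only a polynomially small fraction of the leaves must be raised at all.

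### 2.2 More than logarithmic cost

For regular rules, bounds (3) and (4) account for the whole exponent. Write $h(t)=\ln r/\ln t$ for $t>1$, and $h(t)=\infty$ for $t\le1$.

**Theorem 5** *Let $M$ be a rule of arity $r$. If $1<t<\min\{\rho(M),\Lambda_-\}$, then $C_M(k,\beta)=O((\log k)^{h(t)})$ for a constant $\beta=\beta(M,t)$. If only $1<t<\Lambda_-$, the same bound holds with $\beta=(\log k)^{O(1)}$. In both cases a solution is found with an expected $O((\log k)^{h(t)})$ draws and unions.*

The proof is in Appendix C.

**Theorem 6** *Every symmetric rule satisfies*

$$h(\min\{\rho,\Lambda_+\})\le\theta(M)\le h(\min\{\rho,\Lambda_-\}),\qquad h(\Lambda_+)\le\theta'(M)\le h(\Lambda_-),$$

*where $\rho=\rho(M)$. If $M$ is also regular, then $\theta(M)=h(\min\{\rho,\Lambda\})$ and $\theta'(M)=h(\Lambda)$.*

**Proof.** The upper bounds follow from Theorem 5. By (4), both exponents are at least 1. Let $0<\kappa\le1$. If $r^\kappa>\rho$, then (3) gives $\theta\ge1/\kappa$. If $r^\kappa>\Lambda_+$, then (4) gives $\theta\ge\theta'\ge1/\kappa$, since $\ln\beta=O(\log\log k)$. Taking the supremum of $1/\kappa$ proves the lower bounds. ■

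Whether $\theta$ is finite depends only on how the rule responds to one bad part. No regularity is needed.

**Theorem 7** *A symmetric rule has $\theta(M)<\infty$ if and only if there is an $a<1$ with $M(K,1,\dots,1)\le K^a$ for all $K\ge1$.*

**Proof.** Suppose the condition holds. We may assume $a\ge\frac12$. Let $y_{(1)}$ and $y_{(2)}$ be the largest and second largest coordinates of $y$. Raising all smaller coordinates to $y_{(2)}$ shows that

$$m(y)\le a\,y_{(1)}+(1-a)\,y_{(2)}.$$

For $y\ge0$ this is at most $a\sum_jy_j$, so $\Lambda_-\ge1/a$. With $u=s(y_{(1)}-y_{(2)})$, the weighted inequality of arithmetic and geometric means gives

$$\sum_je^{s(y_j-m(y))}\ge e^{(1-a)u}+e^{-au}\ge a^{-a}(1-a)^{-(1-a)}=2^{H(a)}. \tag{5}$$

Thus $\rho>1$ as well, and $\theta$ is finite by Theorem 6.

Now suppose the condition fails. If $M(1,\dots,1)>1$, then taking $x=(1,\dots,1)$ and $s\to\infty$ gives $\rho=0$. Otherwise, for each $0<a<1$ there is a $K>1$ with $M(K,1,\dots,1)>K^a$. Choose $s$ so that $s\ln K=1/\sqrt{1-a}$. Then

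$$\rho\le e^{\sqrt{1-a}}+(r-1)e^{-a/\sqrt{1-a}},$$

and the right side tends to 1 as $a\to1$. In both cases $\rho\le1$, so $\theta=\infty$. ■

### 2.3 Unions of many solutions

Some problems allow many solutions to be merged at once with a better guarantee than repeated small unions provide. Resistance characterizes the union theorem in this generality too.

**Theorem 8** *Let $\mathcal M$ be any family of rules, with no restriction on arity or symmetry. Then $C_{\mathcal M}(k,\beta)=O(\log k)$ for some constant $\beta$ if and only if there are constants $z,c>0$ such that, for all large $N$, some formula with at most $N$ leaves has $R_\varphi(z)\ge cN$.*

**Proof.** Suppose $C_{\mathcal M}(k,\beta)\le A\ln k$ for large $k$, with $\beta\ge1$. Given a large $N$, put $k=\lfloor e^{N/A}\rfloor$. Then $C_{\mathcal M}(k,\beta)\le N$. By Theorem 1, some formula with at most $N$ leaves has $R_\varphi(\ln8\beta)>\frac13\ln k\ge N/(4A)$.

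Conversely, for large $k$ take $N=\lceil(2/c)\ln4k\rceil$ and apply the corresponding formula to independent draws $S^\ell$, obtaining $S$. Fix $i$ and put $y_\ell=\ln\max\{1,\frac c2f_i(S^\ell)\}$. Then $\mathrm E[e^{y_\ell}]\le1+\frac c2\le e^{c/2}$.

If $f_i(S)>2e^z/c$, then $F_\varphi(y)\ge z$, and so $\sum_\ell y_\ell\ge cN$. By Markov's inequality this has probability at most $e^{-cN/2}\le1/(4k)$. With probability at least $\frac14$, therefore, $S$ has violation $2e^z/c$ and cost at most $2N$. ■

## 3 Applications

### 3.1 Unions close to the minimum

For $\frac12<a\le1$ and $\lambda>1$, consider the binary rules

$$P_a(x)=(\min x)^{1-a}(\max x)^a,\qquad Q_{a,\lambda}(x)=\min\{P_a(x),\ \lambda\min x\},$$

with $P_1=\max$. In each criterion, a $Q_{a,\lambda}$-union is no worse than its worse part and is within a factor $\lambda$ of its better part.

**Theorem 9** *For $\frac12<a<1$ and every $\lambda>1$, we have $\theta(P_a)=1/\log_2(1/a)$ and $\theta(Q_{a,\lambda})=1/H(a)$. Moreover, $\theta(Q_{1,\lambda})=\infty$.*

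**Proof.** By (5), both rules have $\rho\ge2^{H(a)}$. Equality is attained at $x=(K,1)$, where $1<K\le\lambda$ and $K^s=a/(1-a)$.

For $P_a$, the proof of Theorem 7 gives $\Lambda(w)\ge1/a$, and $y=(w/a,0)$ attains this value. Note that $1/a\le2^{H(a)}$. For $Q_{a,\lambda}$, the inequality $m(y)\ge w$ forces both coordinates to be at least $w-\ln\lambda$, so $\Lambda=2$. Theorem 6 gives the two exponents.

Finally, $Q_{1,\lambda}(K,1)=K$ for $1\le K\le\lambda$, so Theorem 7 gives the last claim. ■

Thus every exponent in $(1,\infty]$ occurs for rules within any prescribed factor $\lambda>1$ of the minimum. The two families also show that neither $\rho$ nor $\Lambda$ can be dropped from Theorem 6.

### 3.2 Power means

Let $M(x)=(\frac1r\sum_jx_j^p)^{1/p}$, with the geometric mean at $p=0$.

**Theorem 10** *For fixed $\beta>1$, we have $C_M(k,\beta)=\Theta(\log k)$ if $p\le0$, and $C_M(k,\beta)=\Omega(k^{p/3})$ if $p>0$.*

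**Proof.** For $p\le0$, apply Theorem 4(a). For $p>0$ we have $m(y)\ge\max_jy_j-(\ln r)/p$. A formula with at most $N$ leaves has a leaf of depth at most $\log_rN$. Raising only that leaf gives $R_\varphi(z)\le z+(\ln N)/p$ for $z\ge0$. Now apply Theorem 1 with $N=\lfloor(k^{1/3}/(8\beta))^p\rfloor$. ■

### 3.3 Medians

Let $M$ be the median of $r=2q-1$ values. It reaches a threshold exactly when $q$ of its arguments do. Hence $\Lambda=q$ and $\rho\ge q$, and Theorem 6 gives

$$\theta(M)=\frac{\ln(2q-1)}{\ln q}>1.$$

If medians of all odd arities are available, a single median of $N$ values has resistance at least $zN/2$, and Theorem 8 restores logarithmic cost. The restriction to fixed arity in Theorem 4 is therefore necessary.

## Appendix A: The hard instance

**Proof of Theorem 1.** Put $q=k^2$ and $n=\lfloor\frac13\log_2k\rfloor$. We first find a $k\times q$ table of nonnegative integers $Y_{iu}$ with two properties:

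(i) Every row satisfies $\frac1q\sum_u2^{Y_{iu}}\le2$.

(ii) For every $v\in\mathbb Z_{\ge0}^q$ with $\sum_uv_u\le n$, some row $i$ has $Y_{iu}\ge v_u$ for all $u$.

Choose the entries independently from $\{0,\dots,n\}$, with $\Pr[Y\ge j]=4^{-j}$ for $0\le j\le n$. Then

$$\mathrm E[2^Y]=1+\sum_{j=1}^n2^{j-1}4^{-j}\le\tfrac32,\qquad \mathrm{Var}[2^Y]\le4^n\le k^{2/3}.$$

By Chebyshev's inequality and a union bound over the rows, (i) fails with probability at most $k\cdot4k^{2/3}/q=4k^{-1/3}$.

A given row dominates a given $v$ with probability $4^{-\sum_uv_u}\ge k^{-2/3}$. There are at most $(q+1)^n$ vectors $v$, so (ii) fails with probability at most $(q+1)^n\exp(-k^{1/3})$. Both failure probabilities tend to 0. Hence the table exists for all $k\ge k_0$.

A *term* is a formula with at most $N$ leaves, each labelled by a column of the table. Labels may repeat. Let $\mathcal S$ consist of all terms and two further solutions, $\top$ and $S^*$. Fix $0<\eta<1$ with $(1-\eta)^N>\frac12$, and assign values as follows.

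- The cost $g$ of a term is its number of leaves. Also $g(\top)=N+1$ and $g(S^*)=2$.
- The one-leaf term $u$ has $f_i(u)=2^{Y_{iu}-1}$. Also $f_i(\top)=f_i(S^*)=\frac12$.
- For a larger term, let $\mu$ be the rule at its root applied to the $f_i$-values of its subterms. By induction $\mu\ge\frac12$. The term's $f_i$-value is any rational number in $[\max\{\frac12,(1-\eta)\mu\},\ \mu]$.

For each rule we define a union. If some argument is $S^*$, the result is $S^*$. Otherwise, if the costs of the arguments sum to more than $N$, the result is $\top$. In the remaining case all arguments are terms, and the result joins them under a new root carrying that rule.

These operations satisfy (1), because all costs are positive integers, all $f_i$-values are at least $\frac12$, and every rule is at least the minimum. Let $\mathcal D$ be uniform on the one-leaf terms. Then $\mathrm E[g]=1$, and $\mathrm E[f_i]\le1$ by (i). The solution $S^*$ is not reachable.

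Consider any term, with formula $\varphi$ and leaf labels $u(\ell)$. By hypothesis there is a $y\ge0$ with $F_\varphi(y)\ge\ln8\beta$ and $\sum_\ell y_\ell\le\frac13\ln k$. Put

$$v_u=\sum_{\ell:\,u(\ell)=u}\lfloor y_\ell/\ln2\rfloor .$$

Then $\sum_uv_u\le n$. By (ii), some criterion $i$ has $f_i(u(\ell))\ge e^{y_\ell}/4$ at every leaf. The term has depth less than $N$, so monotonicity and homogeneity show that its $f_i$-value is at least

$$(1-\eta)^N\cdot\tfrac14e^{F_\varphi(y)}>\beta.$$

Hence $\top$ is the only reachable solution of violation $\beta$, and it costs $N+1$. ■

## Appendix B: Integer programs

**Proof of Theorem 2.** (a) With one rule, the set $\mathcal S$ of Appendix A is finite. Introduce a 0-1 variable $x_S$ for each solution, with the constraint $\sum_Sx_S=1$. The functions $g$ and $f_i$ become linear with nonnegative rational coefficients. Set every budget to 1. A fractional solution is a distribution on $\mathcal S$, and this distribution is its unique exact decomposition.

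One-leaf terms cost 1 and all other solutions cost at least 2. Since $\mathcal D$ meets the budgets, the fractional optimum is 1, and every optimal fractional solution is supported on one-leaf terms. The conclusion of Appendix A therefore applies to each of them. No term meets the budgets, so the integer optimum is $g(S^*)=2$.

(b) Given a 3-CNF formula $\Phi$, add 0-1 variables for a truth assignment $\sigma$. For each clause, require the sum of its literals to be at least $x_{S^*}$. The solutions are now the pairs $(S,\sigma)$ in which $\sigma$ satisfies $\Phi$ whenever $S=S^*$. The functions $g$ and $f_i$ depend only on $S$. Since $M,k,N$ are fixed, the program has polynomial size. It is always feasible, because $(\top,0)$ meets the budgets.

The union acts on first components as before. If its result is $S^*$, it keeps the assignment of an argument whose first component is $S^*$. Otherwise it uses the assignment 0.

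To decompose a fractional solution, give $(S,0)$ weight $x_S$ for each $S\ne S^*$, and spread the weight $x_{S^*}$ uniformly over the one-leaf terms. On that weight, cost 2 is replaced by cost 1, and the $f_i$-value $\frac12$ is replaced by an average of at most 1. So the decomposition has the stated guarantees.

If $\Phi$ is satisfiable, the optimum is 2. A solution of violation $\beta$ and cost at most $N$ can then be neither a term nor $\top$. Its first component is $S^*$, so it contains a satisfying assignment of $\Phi$. ■

## Appendix C: The matching algorithm

**Proof of Theorem 5.** Suppose first that $1<t<\min\{\rho,\Lambda_-\}$. We construct a function $\Psi$ with

$$\sum_{j=1}^r\Psi(y_j)\ge t\,\Psi(m(y))\qquad\text{for all }y\in\mathbb R^r, \tag{6}$$

and then use it to bound the tail of a balanced formula.

*The potential.* Choose $w_0>0$ such that $\Lambda(w)\ge t$ for all $w\ge w_0$. Put $\varepsilon=(\rho-t)/r\in(0,1)$. Choose $p\ge2$ so large that $2^p\ge r$ and

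$$\big((1+u/p)^+\big)^p\ge\min\{e^u,r\}-\varepsilon\qquad\text{for all real }u. \tag{7}$$

Such a $p$ exists. The left side converges uniformly to $e^u$ on $[\ln\varepsilon,\ln r]$ and is nondecreasing in $u$, and the right side is negative for $u<\ln\varepsilon$.

Let $z_1=2pw_0$. Define $\Psi(z)=(z^+)^p/(pz_1^{p-1})$ for $z\le z_1$, and continue it linearly with slope 1 beyond $z_1$. Then $\Psi$ is convex, differentiable and nondecreasing, and $\Psi(z)\le z^+$.

To prove (6), let $z=m(y)$. There is nothing to prove if $z\le0$.

If $z\ge pw_0$, put $w=\Psi(z)/\Psi'(z)$. This equals $z/p$ up to $z_1$ and increases thereafter, so $w\ge w_0$. Let $y'_j=(y_j-z+w)^+$. The tangent at $z$, together with $\Psi\ge0$, gives $\Psi(y_j)\ge\Psi(z)\,y'_j/w$. Since $m(y')\ge m(y)-z+w=w$, we have $\sum_jy'_j\ge w\Lambda(w)\ge tw$. This proves (6) in this case.

If $0<z<pw_0$, put $u_j=(p/z)(y_j-z)$. The definition of $\rho$, with $s=p/z$, gives $\sum_je^{u_j}\ge\rho$. When $y_j\le2z$, the ratio $\Psi(y_j)/\Psi(z)$ equals $((1+u_j/p)^+)^p$. When $y_j>2z$, it is at least $2^p\ge r$. Using (7) and $\rho\le r$,

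$$\sum_j\frac{\Psi(y_j)}{\Psi(z)}\ \ge\ \sum_j\min\{e^{u_j},r\}-r\varepsilon\ \ge\ \rho-r\varepsilon\ =\ t.$$

This completes the proof of (6).

*The tail bound.* Draw $r^d$ independent solutions and merge them along a complete $r$-ary tree of depth $d$, obtaining $S$. Fix a criterion $i$. Let $Z_0=\ln\max\{1,f_i(S')\}$ for a draw $S'$, and let $Z_{d+1}$ be $m$ applied to $r$ independent copies of $Z_d$. By monotonicity, $f_i(S)$ is stochastically dominated by $e^{Z_d}$.

Define $\Delta_d>0$ by $t^{d+1}\Psi(\Delta_d)=r\ln2$. Set $c_0=0$ and $c_{d+1}=c_d+\Delta_d$. We claim that

$$\mathrm E\Big[\exp\big(t^d\,\Psi(Z_d-c_d)\big)\Big]\le2. \tag{8}$$

For $d=0$, the left side is at most $\mathrm E[e^{Z_0}]\le1+\mathrm E[f_i]\le2$.

For the inductive step, apply (6) to the $r$ copies of $Z_d-c_d$. By independence,

$$\mathrm E\Big[\exp\big(t^{d+1}\Psi(Z_{d+1}-c_d)\big)\Big]\le2^r.$$

Since $\Psi$ is convex and vanishes on $(-\infty,0]$, it satisfies $\Psi(z-\Delta)\le(\Psi(z)-\Psi(\Delta))^+$ for all $\Delta\ge0$. Therefore

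$$\exp\big(t^{d+1}\Psi(Z_{d+1}-c_{d+1})\big)\le1+2^{-r}\exp\big(t^{d+1}\Psi(Z_{d+1}-c_d)\big).$$

Taking expectations proves (8).

Near 0 the function $\Psi$ is a multiple of $(z^+)^p$, so $\Delta_d=O(t^{-d/p})$. Hence $c_d$ increases to a finite limit $c_\infty$ that depends only on $M$ and $t$. Put $\beta=e^{c_\infty+1}$. By (8) and Markov's inequality,

$$\Pr[f_i(S)>\beta]\le2\exp\big(-t^d\Psi(1)\big).$$

Take the least $d$ with $t^d\Psi(1)\ge\ln8k$. Then $r^d=O((\log k)^{h(t)})$, and each criterion exceeds $\beta$ with probability at most $1/(4k)$. Also $\Pr[g(S)>2r^d]\le\frac12$. A trial thus succeeds with probability at least $\frac14$, and we repeat until one does.

*Polylogarithmic violation.* Now assume only that $1<t<\Lambda_-$, and choose $w_0$ as before. The definition of $\Lambda$ gives

$$\sum_jy_j^+\ge t\,(m(y)-w_0)^+\qquad\text{for all }y\in\mathbb R^r.$$

Repeat the induction with this inequality in place of (6), taking $\Psi(z)=z^+$ and $c_{d+1}=c_d+w_0+\Delta_d$. It proves (8) again, now with $c_d=O(d)$. Choose $d$ as before and put $\beta=e^{c_d+1}$. Since $d=O(\log\log k)$, the violation is $(\log k)^{O(1)}$. ■
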